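# Global Convergence of Potentially Optimal Joint Actions Weighting under Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Value factorization lets cooperating agents act greedily on individual utilities, but a restricted mixer can lead them to a suboptimal joint action. The POW method of Huang et al. trains only on a recognized set of potentially optimal joint actions. Its convergence argument compares idealized value functions and does not follow an optimizer. We prove that POW, trained by minibatch stochastic gradient descent (SGD) with a small constant step, almost surely reaches an optimal policy and keeps it, from every initialization. The result holds for VDN and, with clipped tabular utilities, for jointly trained strictly monotonic mixers of any size. No expressiveness is required of the mixer, and a stopping rule handles tied optima. With batch size $B$ and step size $\eta$, the expected number of suboptimal steps is at most $\exp(O(B/\eta))$. A three-agent game attains this order in the exponent, and on that game full-gradient training never succeeds. Exact minimization can fail as well. Finally, when the optimum is unique, a change of the weights alone gives a polynomial bound.

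## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) is usually trained centrally and executed by agents that see only their own histories. VDN (Sunehag et al., 2017), QMIX (Rashid et al., 2018) and QPLEX (Wang et al., 2021b) achieve this by building a joint value $Q_{tot}$ from individual utilities. If the mixer cannot represent the optimal value $Q^*$, regression may select the wrong joint action. If it can, gradient descent may still get stuck (Ye et al., 2022).

Weighted QMIX (Rashid et al., 2020) addresses the first difficulty by reweighting the regression. POW (Huang et al., 2024) obtains the weights from a recognition module, which marks a set $A_r$ containing the set $A_{tgm}$ of optimal joint actions. Its main result, Theorem 2 in the form given in its appendix, asserts that training on $A_r$ ends with an optimal greedy action and $A_r=A_{tgm}$. The argument exhibits a two-valued $Q_{tot}$ of smaller loss whenever the greedy action is suboptimal. It does not show that training finds this function, which VDN cannot even represent, and it gives no rate. The more recent guarantee of Tao et al. (2026) assumes exact minimization over monotonic mixers and uses several rounds of factorization for each decision.

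We analyze the training process itself. Under the POW weights, an optimal greedy policy receives no conflicting updates. Under a suboptimal one, a sufficiently long run of favorable minibatches forces the utilities toward an optimal policy. A constant step size bounds the length of the run that is needed.

Our contributions are:

- **Global convergence.** We prove the conclusion of Huang et al. for SGD, from every initialization and with an explicit tail bound (Theorem 1). The result covers VDN, utilities shared between joint histories, and bootstrapped finite-horizon targets (Corollaries 1 and 2). To our knowledge, it is the first such guarantee for gradient training of a single factorized critic that need not represent $Q^*$.
- **A polynomial bound.** Gated weights converge in expected time linear in the inverse sampling probability, for every batch size (Theorem 2).
- **Sharpness.** The exponent $B/\eta$ for POW cannot be improved. The conclusion can fail with full gradients, square-summable steps or exact minimization, and it can fail at ties if the stopping rule is omitted (Theorem 3 and Proposition 1).

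## 2 Preliminaries

There are $n$ agents, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$, and a finite set $\mathcal X$ of joint histories. At $x\in\mathcal X$, agent $i$ sees $\tau_i(x)$. Let $Q^*:\mathcal X\times\mathcal A\to[0,1]$, and put
$$V^*(x)=\max_{\mathbf a}Q^*(x,\mathbf a),\qquad A_{tgm}(x)=\arg\max_{\mathbf a}Q^*(x,\mathbf a).$$
We assume that some action is suboptimal, and let $\Delta$ be the smallest positive value of $V^*(x)-Q^*(x,\mathbf a)$.

**Decentralized execution.** A *cell* is a pair $c=(i,\tau_i)$, and $x$ *contains* the $n$ cells $(i,\tau_i(x))$. A policy $\pi$ assigns an action to each cell, and hence a joint action $\pi(x)$ to each $x$. It is *optimal* if $\pi(x)\in A_{tgm}(x)$ for every $x$.

Throughout, we assume that an optimal policy exists and fix one, $\pi^*$. This is automatic under full observability. Under partial observability it is necessary for the conclusion we seek. The optimum is *unique* if every $A_{tgm}(x)$ is a singleton.

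**Utilities.** The utilities form a table $u(c,a)=Q_i(\tau_i,a)$ with $D$ *entries*. A pair $(x,\mathbf a)$ *uses* the $n$ entries $((i,\tau_i(x)),a_i)$. The greedy policy at training step $t$ is $\pi_t$. In case of a tie, a cell keeps its previous action if that action is still a maximizer.

Time $t$ is a *mistake* if $\pi_t$ is not optimal. We write $N$ for the total number of mistakes.

## 3 Method

### 3.1 Architecture and Updates

The factorized critic is
$$Q^t_{tot}(x,\mathbf a)=b_t(x)+F_t(x,\mathbf a),$$
where $b_t$ is a table of biases and $F_t$ is the output of the mixer. Before step $t$ we have targets $y_t:\mathcal X\times\mathcal A\to[0,1]$, weights $w_t(x,\mathbf a)\in\{0,1\}$, and residuals $e_t=y_t-Q^t_{tot}$.

Step $t$ draws $B$ pairs. Each drawn pair $(x,\mathbf a)$ adds
$$\frac{\eta}{B}\,w_t(x,\mathbf a)\,e_t(x,\mathbf a)\tag{1}$$
to $b(x)$. It adds the same quantity, multiplied by a *gain*, to each entry it uses. The entries are then clipped to $[-M,M]$, where $M>0$; they also start in this interval. When the gains are the partial derivatives of the mixer, this is projected SGD on the weighted squared error.

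We assume the following, with constants independent of $\eta$ and $B$.

- **(A1)** $\pi_t(x)$ maximizes $F_t(x,\cdot)$. This is the individual–global–max (IGM) property.
- **(A2)** All gains lie in $[\ell,L]$, where $\ell>0$.
- **(A3)** $|F_t|\le G$, $|F_{t+1}-F_t|\le\Lambda\eta$, and $|b_0|\le H:=1+G$.
- **(A4)** Given everything that precedes it, each draw equals any specified pair with probability at least $\mu>0$.

Conditions (A1)–(A3) hold for every continuously differentiable mixer with positive derivatives in the utilities, if its parameters follow projected SGD on a compact convex set. They also hold for QPLEX with its usual stopped gradient on the advantage terms, if its parameters are trained in the same way and its utility weights are at least $\ell$. Nothing else is assumed about the mixer. Condition (A4) allows the sampling distribution to depend on the current policy.

### 3.2 Recognized Joint Actions

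We use the idealized recognition module of Huang et al. At $x$, write $\hat{\mathbf a}=\pi_t(x)$. Then $Q_r(x,\cdot)$ is the least-squares fit to $y_t(x,\cdot)$ among all functions that attain their maximum at $\hat{\mathbf a}$.

**Definition 1 (POW weights).** Fix a tolerance $0\le C\le\Delta/4$, and let
$$A_r(x)=\{\mathbf a:Q_r(x,\mathbf a)\ge Q_r(x,\hat{\mathbf a})-C\}.$$
The *POW weights* are $w_t(x,\mathbf a)=\mathbf 1[\mathbf a\in A_r(x)]$. The *stopping rule* sets all weights at $x$ to zero whenever
$$y_t(x,\hat{\mathbf a})\ge Q_r(x,\hat{\mathbf a})-C.$$

The POW weights are those of Huang et al. with $\alpha=0$, the value used in their theory and experiments. The stopping rule is our addition and is needed only for ties.

We call time $t$ *accurate* if $\|y_t-Q^*\|_\infty\le C/2$. The original analysis takes $y_t=Q^*$.

### 3.3 Convergence of Iterative Weighted Training

**Theorem 1 (Global convergence under SGD).** Assume (A1)–(A4). Let $B\ge1$ and $0<\eta\le\Delta/(8H+4\Lambda)$. Use the POW weights, and suppose that the optimum is unique or that the stopping rule is used. The following hold from every initialization.

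1. Almost surely on the event that all sufficiently late times are accurate, $N<\infty$. From some time on, $\pi_t$ is then a fixed optimal policy and $A_r(x)=A_{tgm}(x)$ for every $x$.
2. If all times are accurate, then for every integer $j\ge0$,
$$\Pr(N\ge jK)\le(1-\mu^{BK})^j,\qquad \mathbb E N\le K\mu^{-BK}.$$
Here $K=\lceil\kappa/\eta\rceil$, and $\kappa$ is a fixed polynomial in $D,|\mathcal X|,M,H,L,1/\ell,1/\Delta$.

For the additive mixer, neither clipping nor biases are needed.

**Corollary 1 (VDN).** Let $F_t(x,\mathbf a)=\sum_iQ_i(\tau_i(x),a_i)$, trained without clipping, with or without biases, under (A4). For every initialization there is $\eta_0>0$ such that Theorem 1 holds for all $\eta\le\eta_0$ and $B\ge1$, with $\kappa$ independent of $\eta$ and $B$. If biases are present, $y_t=Q^*$, the optimum is unique and the stopping rule is not used, then almost surely the parameters converge and $\max_{\mathbf a}Q^t_{tot}(x,\mathbf a)\to V^*(x)$ for every $x$.

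The targets can be learned at the same time. Consider a finite-horizon Dec-POMDP with returns in $[0,1]$ from every stage. Let $\mathcal X$ be its reachable joint histories, and let $Q^*$ be the optimal value in the induced MDP. Suppose each drawn pair comes with a fresh reward $r$ and successor $x'$. A draw at step $s$ records
$$r+\gamma\,y_s(x',\pi_s(x')),$$
with no second term at the last stage. Let $y_t(x,\mathbf a)$ be the average of the earlier records for that pair, truncated to $[0,1]$, or zero if there are none. This is a tabular form of the unrestricted estimator $\hat Q^*$ used by POW.

**Corollary 2 (Bootstrapped targets).** In this setting, under the hypotheses of Theorem 1 with $C>0$, almost surely $y_t\to Q^*$ and the conclusions of part 1 hold.

### 3.4 Gated Weighting Function

The proof of Theorem 1 identifies two useful updates: raising an underestimated optimal action, and lowering an overestimated suboptimal greedy action. We now keep only these.

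Let $V_t(x)$ be the largest target value seen in a draw at $x$ before step $t$, or zero if there was none. Define
$$w_t(x,\mathbf a)=\begin{cases}1,& y_t(x,\mathbf a)\ge V_t(x)-C\ \text{ and }\ e_t(x,\mathbf a)>0,\\ 1,& y_t(x,\mathbf a)<V_t(x)-C,\ \ \mathbf a=\pi_t(x)\ \text{ and }\ e_t(x,\mathbf a)<0,\\ 0,&\text{otherwise.}\end{cases}\tag{2}$$
These weights need no recognition network and no search over joint actions.

**Theorem 2 (Polynomial convergence).** Assume (A1)–(A4), a unique optimum, and accuracy at all times. Use the weights (2), with any $B\ge1$ and $0<\eta\le1$. Let $T$ be the first time from which $\pi_t=\pi^*$ forever. From every initialization,
$$\mathbb E T\le\frac{2+\ln|\mathcal X|}{\mu}+\frac{8D(M/\ell+H)+20Hn|\mathcal X|}{\eta\mu\Delta}.$$

For a matrix game with uniform sampling and $\eta=B=1$, this is $|\mathcal A|$ times a polynomial in the remaining parameters. The factor $|\mathcal A|$ is unavoidable. If one uniformly random joint action pays $1$ and the others pay $0$, a learner that sees $k$ payoffs identifies it with probability at most $(k+1)/|\mathcal A|$.

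All proofs are in Appendix B.

## 4 Matrix Games

The games below have one joint history, exact targets and independent uniform draws. We display unnormalized payoffs. A positive affine change puts them in $[0,1]$ and does not affect the greedy actions if the utilities and $C$ are changed accordingly.

### 4.1 Batch Size and Step Size

Three agents choose $a_i\in\{+1,-1\}$. The payoff is
$$Q^*(\mathbf a)=E(\mathbf a)+0.2\,a_2+0.1\,a_3,$$
where $E$ is given by the table.

| $a_1\ \backslash\ (a_2,a_3)$ | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| $+$ | $-960$ | $29$ | $29$ | $-200$ |
| $-$ | $28$ | $-180$ | $-180$ | $-200$ |

The unique optimum is $(+,+,-)$, and $\Delta=0.2$.

**Theorem 3 (The exponent is sharp).** Train unclipped VDN, with or without a bias, on this game with the POW weights and any $C\in[0,\Delta/4]$. There are constants $c_1,c_2,\eta_1>0$ and a nonempty open set of initializations from which the following hold.

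1. For $\eta\le\eta_1$ and $B\ge1$, the probability of an optimal greedy action at some time up to $t$ is at most $(t+1)e^{-c_1B/\eta}$.
2. If each update is replaced by its expectation and $\eta\le\eta_1$, the greedy action is never optimal.
3. For deterministic steps $\eta^{(t)}\le\eta_1$, the probability that it is ever optimal is at most $c_2\sum_t(\eta^{(t)})^2/B$.

Together with Corollary 1, part 1 gives $\ln\mathbb E N=\Theta(B/\eta)$ from these initializations, for all sufficiently small $\eta$ and all $B$.

### 4.2 Exact Minimization and Ties

**Proposition 1.** Consider two agents with actions $\{1,2\}$.

1. Let $Q^*=\begin{pmatrix}-20&5\\6&0\end{pmatrix}$. Alternate recognition with exact minimization of the POW loss over any class of monotonically mixed utilities that contains all additive functions. If the initial greedy action is $(1,1)$ or $(2,2)$, every later greedy action is one of these two.
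2. Let $Q^*=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Train unclipped VDN by SGD with the POW weights, no stopping rule and $\eta<1/3$. For Lebesgue-almost every initialization, $N=\infty$ almost surely.

In part 1, VDN alternates between the two worst actions, and each fitted critic satisfies IGM and has a unique maximizer. So the hypotheses of Theorem 2 of Huang et al. do not by themselves imply convergence. The optimizer matters.

## 5 Related Work

**Value decomposition in MARL.** The guarantees of Rashid et al. (2020), Wang et al. (2021a) and Tao et al. (2026) concern exactly solved regression problems. Wan et al. (2022) reshape targets and replay so that suboptimal greedy actions become unstable. Ye et al. (2022) prove that gradient descent can fail for complete factorizations, and obtain optimality through a single-agent reduction followed by distillation. Hu et al. (2025) study the local stability of zero-loss equilibria. Li (2026) relates many methods through closed-form policy projections. Our results follow the stochastic iterates and allow the mixer to be misspecified.

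**Optimistic updates.** The running maximum in (2) is borrowed from distributed Q-learning (Lauer and Riedmiller, 2000), which solves deterministic tasks without a mixer. Dependence on the sign of the residual appears in QTRAN (Son et al., 2019) and in the optimistic weighting of Rashid et al. (2020). Theorem 2 combines these ideas and bounds the training time for a general mixer.

**Beyond value decomposition.** Comparing a random walk with a favorable path to a solution is a standard device in satisfiability (Papadimitriou, 1991; Schöning, 1999). Wojtowytsch (2021) proves global convergence of SGD under conditions in which the noise vanishes at global minimizers. Azizian et al. (2025) obtain convergence times exponential in $1/\eta$ for smooth objectives. These results do not apply directly to POW, whose loss jumps when the greedy action changes.

## 6 Conclusions and Limitations

Constant-step SGD with the POW weights recovers the optimal policy even when the mixer cannot represent $Q^*$. The guarantee depends on sampling noise, and its worst-case cost is exponential in $B/\eta$. Gating the weights removes this cost.

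Our utilities and biases are tabular. Nonlinear mixers require clipping and gains bounded away from zero. Theorem 1 retains the exactly fitted recognition module of the original analysis. Regression uses accurate or averaged targets rather than single noisy returns, and bootstrapping is treated only for finite horizons. Theorem 2 assumes a unique optimum. We make no claim about tasks in which no decentralized policy is greedy for $Q^*$, and we report no experiments.

## Appendix A. Relationship to Related Works

**This paper vs. POW.** The recognition module, the weights and the containment $A_{tgm}\subseteq A_r$ are due to Huang et al. Lemma 1 restates their calculation and allows for target error. Our contribution is the passage from containment to convergence of the training process, together with the rates and counterexamples.

**This paper vs. multi-round factorization.** Tao et al. obtain strict improvement by changing the targets and passing each round's joint action to the agents in the next round. Theorems 1 and 2 keep the targets and use one factorization. At execution, each agent maximizes only its own utility.

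## Appendix B. Proof of Theorems

### B.1 Lemma 1 (Recognition)

*Fix $x$ and $t$, and omit them from the notation. Then $Q_r(\hat{\mathbf a})=m$ and $Q_r(\mathbf a)=\min\{y(\mathbf a),m\}$ for $\mathbf a\ne\hat{\mathbf a}$, where $m$ is the unique solution of*
$$m-y(\hat{\mathbf a})=\sum_{\mathbf a\ne\hat{\mathbf a}}(y(\mathbf a)-m)_+.\tag{3}$$
*At an accurate time:*

1. *$A_r$ contains $\hat{\mathbf a}$ and $A_{tgm}$.*
2. *If $\hat{\mathbf a}$ is optimal, then $A_r=A_{tgm}$.*
3. *The condition of the stopping rule holds if and only if $\hat{\mathbf a}$ is optimal.*

*Proof.* Given the value $m$ at $\hat{\mathbf a}$, the best admissible value elsewhere is $\min\{y(\mathbf a),m\}$. The remaining loss is
$$(m-y(\hat{\mathbf a}))^2+\sum_{\mathbf a\ne\hat{\mathbf a}}(y(\mathbf a)-m)_+^2.$$
It is strongly convex, and (3) is its stationarity equation. Hence $y(\hat{\mathbf a})\le m\le\max y$, and
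$$A_r=\{\hat{\mathbf a}\}\cup\{\mathbf a:y(\mathbf a)\ge m-C\}.$$

At an accurate time, every optimal $\mathbf a^*$ satisfies $y(\mathbf a^*)\ge V^*-C/2\ge m-C$. This gives part 1 and the "if" direction of part 3.

If $\hat{\mathbf a}$ is optimal, every suboptimal $\mathbf a$ satisfies
$$y(\mathbf a)\le V^*-\Delta+C/2<V^*-3C/2\le m-C,$$
which gives part 2.

If $\hat{\mathbf a}$ is suboptimal, (3) gives $m-y(\hat{\mathbf a})\ge y(\mathbf a^*)-m$. Thus $m-y(\hat{\mathbf a})\ge(\Delta-C)/2>C$, which completes part 3. ∎

### B.2 Lemma 2 (Guided Training)

We begin with bounds that hold for all weights. For $\eta\le1$, the bias $b_{t+1}(x)$ is a convex combination of $b_t(x)$ and numbers $y_t(x,\mathbf a)-F_t(x,\mathbf a)\in[-H,H]$. Therefore
$$|b_t|\le H,\qquad |e_t|\le2H,\qquad |Q^{t+1}_{tot}-Q^t_{tot}|\le(2H+\Lambda)\eta.\tag{4}$$

Call $(c,\pi^*(c))$ the *own* entry of cell $c$, and call its other entries *foreign*. The cell is *right* if $\pi_t(c)=\pi^*(c)$, and *wrong* otherwise. It is *flat* if it is wrong and all its entries equal $-M$. We use the following fact twice.

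> **(F)** On a time interval in which no foreign entry increases, the times at which a given cell is flat are consecutive.

Indeed, once the cell is flat, its foreign entries stay at $-M$. It can stop being flat only by becoming right. The tie rule then keeps it right.

Call $x$ *bad* if $\pi_t(x)\notin A_{tgm}(x)$. A bad $x$ contains a wrong cell. Call $x$ *high* if $Q^t_{tot}(x,\pi_t(x))\ge V^*(x)-\Delta/2$, and *low* otherwise.

At each mistake, select a bad $x$ by a fixed rule. Whenever possible, the rule chooses one that is high and contains a wrong cell whose greedy entry exceeds $-M$. The *guide pair* is $(x,\pi_t(x))$ if $x$ is high, and $(x,\pi^*(x))$ if $x$ is low. The mistake is *guided* if all $B$ draws equal the guide pair. These choices are used only in the analysis.

**Lemma 2.** *Under the hypotheses of Theorem 1, an interval of accurate times in which every mistake is guided contains fewer than $K=\lceil\kappa/\eta\rceil$ mistakes, with $\kappa$ as in that theorem.*

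*Proof.* It suffices to treat finite intervals. By Lemma 1, guide pairs have weight one. Put $\delta=\eta\ell\Delta/4$. There are three kinds of step.

- A *down step* is a mistake whose selected $x$ is high. Its residual is at most $-\Delta+C/2+\Delta/2\le-\Delta/4$. Before clipping, each entry used by $(x,\pi_t(x))$ falls by at least $\delta$. The bias $b(x)$ falls by at least $\eta\Delta/4$.
- An *up step* is a mistake whose selected $x$ is low. By (A1), its residual is at least $\Delta/2-C/2\ge\Delta/4$. Before clipping, the own entry of each cell of $x$ rises by at least $\delta$. The bias $b(x)$ rises by at least $\eta\Delta/4$.
- A *quiet step* is a time that is not a mistake. With the stopping rule, no entry or bias changes. Without it, the optimum is unique and $\pi_t=\pi^*$. By Lemma 1, the only entries that can change are then own entries.

Down and up steps change no other entries or biases. Thus foreign entries never increase. Also, while some cell is wrong, no quiet step changes a bias.

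Let $I=8H/(\eta\Delta)$. By (4), at most $I$ down steps at $x$ can occur in a period during which $b(x)$ never rises. The same holds for up steps in a period during which it never falls. We divide the mistakes into four types.

**Type 1: down steps in which a wrong cell of $x$ has greedy entry above $-M$.** That foreign entry falls by at least $\delta$ or reaches $-M$. The number of such steps is
$$N_1\le D\lceil2M/\delta\rceil.$$

**Type 2: all other down steps.** Here $x$ contains a flat cell $c$. Charge the step to $(x,c)$. By (F), $c$ is flat from the first to the last step charged to this pair. No up step at $x$ occurs in between, since it would lift the own entry of $c$ above $-M$. Hence $b(x)$ never rises in that period, and
$$N_2\le|\mathcal X|DI.$$

**Type 3: up steps in which a wrong cell of $x$ has greedy entry equal to $M$.** Charge the step to $x$ and that entry. The entry is foreign, so it equals $M$ from the first to the last step so charged. By the tie rule it stays greedy throughout. No down step at $x$ occurs in between, since it would lower the entry. Hence $b(x)$ never falls in that period, and
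$$N_3\le|\mathcal X|DI.$$

**Type 4: all other up steps.** We first show that at most $N_1$ quiet steps are followed immediately by a mistake in the interval.

Such a quiet step $t$ can occur only without the stopping rule. Some cell $c$ becomes wrong, so its own entry has been lowered strictly below a foreign entry. In particular, its new greedy entry exceeds $-M$. The lowering requires a draw $(x,\pi^*(x))$ with negative residual, where $x$ contains $c$. Thus $Q^t_{tot}(x,\pi^*(x))>V^*(x)-\Delta/8$. By (A1), (4) and the bound on $\eta$,
$$Q^{t+1}_{tot}(x,\pi_{t+1}(x))\ge Q^{t+1}_{tot}(x,\pi^*(x))>V^*(x)-3\Delta/8.$$
So $x$ is high at time $t+1$, and it is bad because the optimum is unique. By the selection rule, step $t+1$ has type 1. This proves the claim.

Now define
$$d_t(c)=\max_a u_t(c,a)-u_t(c,\pi^*(c)),\qquad W_t=\sum_{c\text{ wrong}}\bigl(1+d_t(c)/\delta\bigr).$$
Then $0\le W_t\le D(1+2M/\delta)$.

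An up step creates no wrong cell and increases no $d_t(c)$. In a step of type 4, take a wrong cell $c$ of $x$. Its greedy entry is below $M$. Either $c$ becomes right, or its own entry stays below $M$ and so rises by at least $\delta$. In both cases $W$ falls by at least one.

In a down or quiet step, $d_t(c)$ does not increase for a cell that is already wrong. A newly wrong cell has $d_{t+1}(c)\le2HL\eta=\rho\delta$, where $\rho=8HL/(\ell\Delta)$. So $W$ rises by at most $D(1+\rho)$. A quiet step that is not followed by a mistake leaves $W$ unchanged. Summing up to the last mistake of the interval gives
$$N_4\le D(1+2M/\delta)+D(1+\rho)(2N_1+N_2).$$

Since $\eta\le1$, each of the four bounds is at most $1/\eta$ times a polynomial in the stated parameters. ∎

### B.3 Theorem 1 (Global Convergence under SGD)

Let $\mathcal G_k$ be the event that the $k$th mistake is guided or does not exist. If this mistake exists, its guide pair and the events $\mathcal G_1,\dots,\mathcal G_{k-1}$ are determined before its minibatch is drawn. By (A4), $\mathcal G_k$ therefore has probability at least $\mu^B$ conditional on the outcomes of the earlier events.

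Divide the events into consecutive blocks of $K$, and call a block *successful* if all its events hold. Given the earlier blocks, each block succeeds with probability at least $\mu^{BK}$. So almost surely infinitely many blocks succeed.

Suppose that all late times are accurate and $N=\infty$. A sufficiently late successful block gives $K$ consecutive guided mistakes within an interval of accurate times. This contradicts Lemma 2, so $N<\infty$.

Once all times are accurate and the last mistake has passed, the policy is fixed, either by uniqueness or by the stopping rule. Lemma 1 then gives $A_r=A_{tgm}$. This proves part 1.

If all times are accurate, Lemma 2 shows that $N\ge jK$ forces the first $j$ blocks to fail. This gives the tail bound. Finally,
$$\mathbb EN\le K\sum_{j\ge0}\Pr(N\ge jK)\le K\mu^{-BK}.\qquad∎$$

### B.4 Lemma 3 (Additive Critics)

For unclipped VDN, collect the entries and any biases in a vector $\theta$. Then $Q_{tot}(x,\mathbf a)=\langle\phi(x,\mathbf a),\theta\rangle$, where $\|\phi\|^2=\nu\in\{n,n+1\}$.

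**Lemma 3.** *Let $\eta\le1/(n+1)$.*

1. *The iterates lie in a bounded set that does not depend on $\eta$, $B$, the draws, the weights or the targets in $[0,1]$.*
2. *Assume (A4) and $y_t=Q^*$. Let $\mathcal S$ be a set of pairs on which the equations $Q_{tot}=Q^*$ have a common solution. Almost surely on the event that $w_t=\mathbf 1_{\mathcal S}$ from some time on, $\theta_t$ converges to such a solution.*

Part 1 is a form of the boundedness theorem of Aharoni et al. (1984) and Meshulam (1996). We include a proof of the uniform version that we need.

*Proof.* A step is a convex combination of the identity and the orthogonal projections onto the hyperplanes $\langle\phi,\theta\rangle=y$ of the drawn pairs. Each projection has coefficient $\eta\nu w/B$.

*Part 1.* First consider a sequence $\theta_0,\theta_1,\dots$ of pure projections. Normalize the finitely many normals to unit length, so that the offsets have absolute value at most one. Let $\beta>0$ be the smallest positive distance from a normal to a subspace spanned by normals, including the zero subspace.

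It suffices to bound $\|\theta_t\|$ when $\|\theta_t\|\ge\|\theta_s\|$ for all $s\le t$. Suppose that $Z$ is spanned by normals and that $\|P_Z\theta_t\|\le R$, where $P_Z$ is the orthogonal projection. This holds for $Z=\{0\}$ and $R=0$.

If all normals used up to time $t$ lie in $Z$, then $\|\theta_t\|\le\|\theta_0\|+R$. Otherwise, let $\theta_s$, with $s\le t$, be the last iterate produced by a normal $\phi\notin Z$. Since $\theta_t-\theta_s\in Z$ and $\|\theta_s\|\le\|\theta_t\|$, we have $\|P_Z\theta_s\|\le R$. Thus $\|\theta_t-\theta_s\|\le2R$ and $|\langle\phi,\theta_t\rangle|\le1+2R$. For $Z'=Z+\mathbb R\phi$, it follows that
$$\|P_{Z'}\theta_t\|\le R+(1+3R)/\beta.$$
The dimension can increase only boundedly many times, which gives a uniform bound.

The set of all points reachable from $\theta_0$ by projections is therefore bounded. Its convex hull is invariant under each projection, because projections are affine. It is then invariant under every SGD step.

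*Part 2.* For every solution $\theta^\circ$ and all late $t$, convexity and Pythagoras' theorem give
$$\|\theta_{t+1}-\theta^\circ\|^2\le\|\theta_t-\theta^\circ\|^2-\frac\eta B\sum_{\text{draws}}w_te_t^2.$$
So the squared residuals of the drawn pairs in $\mathcal S$ are summable. Suppose a pair in $\mathcal S$ had $|e_t|\ge\varepsilon>0$ infinitely often. By (A4) and the conditional Borel–Cantelli lemma, it would be drawn at infinitely many of those times, a contradiction.

Thus every cluster point is a solution. The distance to each solution is eventually nonincreasing, so the bounded sequence $\theta_t$ converges. ∎

### B.5 Corollaries 1 and 2

*Proof of Corollary 1.* Choose $M$ strictly larger than the norm bound from Lemma 3. Clipping at $M$ then has no effect. Conditions (A1)–(A3) hold with $\ell=L=1$, $G=nM$ and $\Lambda=2nH$. Take
$$\eta_0=\min\Bigl\{\frac1{n+1},\frac{\Delta}{8H+4\Lambda}\Bigr\}.$$

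Steps of types 2 and 3 cannot occur. These are the only places where Lemma 2 needs the biases to move, so the proof also applies with $b\equiv0$.

For the last assertion, the weights are eventually the indicator of the pairs $(x,\pi^*(x))$. The biases make the corresponding equations solvable. Apply part 2 of Lemma 3. ∎

*Proof of Corollary 2.* A local history determines its stage, so different stages share no entries or biases. The proof of Theorem 1 therefore applies to each stage separately. Draws from other stages act as draws of weight zero, apart from changes of the mixer that (A3) already allows.

We use backward induction on the stage. Suppose that, at the next stage, $y_s\to Q^*$ and $\pi_s$ is eventually optimal. At the last stage no hypothesis is needed. Then $y_s(x',\pi_s(x'))\to V^*(x')$ for each of the finitely many successors.

By (A4), each pair at the current stage is drawn infinitely often. The strong law of large numbers shows that the average of its records tends to $\mathbb E[r+\gamma V^*(x')]=Q^*(x,\mathbf a)$. Since $C>0$, the targets at this stage are eventually accurate. Part 1 of Theorem 1 completes the induction. ∎

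### B.6 Theorem 2 (Polynomial Convergence)

Let $T_0$ be the first time before which every pair $(x,\pi^*(x))$ has been drawn. Then $\Pr(T_0>t)\le|\mathcal X|e^{-\mu t}$, so
$$\mathbb ET_0\le(2+\ln|\mathcal X|)/\mu.$$

For $t\ge T_0$ we have $|V_t(x)-V^*(x)|\le C/2$. As in Lemma 1, the inequality $y_t(x,\mathbf a)\ge V_t(x)-C$ then holds exactly when $\mathbf a=\pi^*(x)$. The draws of weight one are therefore:

- *up draws* $(x,\pi^*(x))$ with positive residual;
- *down draws* $(x,\pi_t(x))$ with $x$ bad and negative residual.

From $T_0$ on, foreign entries never rise, and the own entry of a wrong cell never falls. Once $\pi_t=\pi^*$, there are no down draws and the policy stays optimal.

Give each draw of weight one the *mass* $\eta|e_t|/B$. By (4), one step has total mass at most $2H$. We bound the total mass from $T_0$ on. For each down draw at $x$, choose a wrong cell $c$ of $x$.

If the greedy entry of $c$ exceeds $-M$, charge the mass to that entry. A step that charges mass $s$ to the entry lowers it by at least $\ell s$, or sends it permanently to $-M$. Each entry thus receives at most $2M/\ell+2H$.

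Otherwise $c$ is flat, and we charge the mass to $(x,c)$. By (F), the flat times of $c$ are consecutive. An up draw at $x$ would make $c$ right, so among these times it can occur only at the last one. Before then, $b(x)$ falls by the mass of every down draw at $x$. By (4), the pair $(x,c)$ receives at most $2H+2H$.

The total down mass is therefore at most $D(2M/\ell+2H)+4Hn|\mathcal X|$. At each $x$, the up mass minus the down mass is the change in $b(x)$, which is at most $2H$. The total mass is consequently at most
$$S:=4D(M/\ell+H)+10Hn|\mathcal X|.$$

At a mistake $t\ge T_0$, choose a bad $x$. By (A1) and accuracy,
$$e_t(x,\pi^*(x))-e_t(x,\pi_t(x))\ge\Delta-C\ge\Delta/2.$$
The positive part of the first residual and the negative part of the second thus sum to at least $\Delta/2$. By (A4), the conditional expected mass of the step is at least $\eta\mu\Delta/2$.

Summing over $t$ shows that the expected number of mistakes from $T_0$ on is at most $2S/(\eta\mu\Delta)$. These mistakes form an interval starting at $T_0$, which proves the bound. ∎

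### B.7 Theorem 3 (The Exponent Is Sharp)

We construct a stable sliding equilibrium in the sense of Filippov (1988). The exit estimate uses the exponential drift method of Hajek (1982).

**Step 1: the mean update.** Let $\psi(\mathbf a)=(1,a_1,a_2,a_3)$, with coordinates indexed from $0$. Write $Q_{tot}(\mathbf a)=\langle\vartheta,\psi(\mathbf a)\rangle$, so that $\vartheta_i=(Q_i(+)-Q_i(-))/2$ for $i=1,2,3$. By (1), a draw $\mathbf a$ adds
$$\frac{\eta}{2B}\,w\,e\,\Gamma\psi(\mathbf a),\qquad \Gamma=\operatorname{diag}(k,1,1,1),$$
to $\vartheta$. Here $k=3$ without a bias and $k=5$ with one.

Put $\xi=\vartheta-(0,0,0.2,0.1)$. The residual is $E(\mathbf a)-\langle\xi,\psi(\mathbf a)\rangle$. When $\|\xi\|<0.1$, the greedy action is $(\sigma,+,+)$ for a sign $\sigma$ with $\sigma\xi_1=|\xi_1|$. Both of these actions are suboptimal.

- For $\sigma=-$, equation (3) gives $m=86.3/3$. Hence $A_r=\mathcal S:=\{(-,+,+),(+,+,-),(+,-,+)\}$.
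- For $\sigma=+$, it gives $m=-204.25$. This is below all seven other payoffs, so $A_r=\mathcal A$.

Direct summation gives
$$v:=\sum_{\mathcal S}E\psi=(86,30,28,28),\qquad\sum_{\mathcal A}E\psi=-19v,\qquad\sum_{\mathcal A}\psi\psi^\top=8\,\mathrm{Id},$$
$$\Psi:=\sum_{\mathcal S}\psi\psi^\top=\begin{pmatrix}3&1&1&1\\1&3&-1&-1\\1&-1&3&-1\\1&-1&-1&3\end{pmatrix}.$$
The mean update is therefore $\eta f_\sigma(\xi)/16$, where
$$f_-(\xi)=\Gamma(v-\Psi\xi),\qquad f_+(\xi)=\Gamma(-19v-8\xi).$$

**Step 2: stability along the switching plane.** Let $Z=\{\xi:\xi_1=0\}$, and let $\Pi\xi=\xi-(\xi_1/30)\Gamma v$ be the projection onto $Z$ along $\Gamma v$. Use the coordinates $p=\xi_1$ and $z=\Pi\xi$.

A dot denotes the directional derivative along $f_\sigma$. We have $\dot p=30+O(\|\xi\|)$ for $\sigma=-$, and $\dot p=-570+O(\|\xi\|)$ for $\sigma=+$. Also,
$$\dot z=J_\sigma z+O(|p|),\qquad J_-=-\Pi\Gamma\Psi|_Z,\qquad J_+=-8\,\Pi\Gamma|_Z.$$

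Set $\bar J=(19J_-+J_+)/20$. The vector $(0,0,1,-1)$ is an eigenvector of $\bar J$ with eigenvalue $-84/20$. For $z=(s,0,q,q)$,
$$(19\Psi+8\,\mathrm{Id})z=(65s+38q,\ 19s-38q,\ 19s+46q,\ 19s+46q).$$
So $\bar J$ acts on $(s,q)$ as
$$-\frac1{600}\begin{pmatrix}316k&4408k\\38&2444\end{pmatrix}.$$
This matrix has negative trace and determinant $604800k/600^2>0$. All eigenvalues of $\bar J$ thus have negative real part. By Lyapunov's theorem, there is a positive definite $P$ on $Z$ with $\bar J^\top P+P\bar J=-\mathrm{Id}$.

**Step 3: one Lyapunov function for both sides.** Define
$$Y=(J_+-J_-)/600,\qquad\tilde z=z+pYz,\qquad U=\tilde z^\top P\tilde z+p^2.$$
Since $J_-+30Y=J_+-570Y=\bar J$, both signs satisfy
$$\dot{\tilde z}=\bar Jz+O(|p|+\|z\|^2).$$
When $\sigma p=|p|$, we also have $p\dot p\le-30|p|+O(|p|\,\|\xi\|)$. Hence
$$\dot U\le-\|z\|^2-60|p|+O\bigl(\|\xi\|\,(|p|+\|z\|^2)\bigr).$$

Choose a closed ball $\mathcal B$ about $0$, of radius less than $0.1$, on which $U$ is comparable to $\|\xi\|^2$ and $\dot U\le-(\|z\|^2+|p|)/2$. Choose $h>0$ so that $\Omega=\{\xi\in\mathcal B:U\le3h\}$ lies in the concentric ball of half the radius. There is then $c>0$ such that $\langle\nabla U,f_\sigma\rangle/16\le-2c$ whenever $\xi\in\Omega$, $U\ge h$ and $\sigma p=|p|$.

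The open set of initializations is given by $\xi_0\in\operatorname{int}\mathcal B$ and $U(\xi_0)<h$.

**Step 4: the exit time.** Write $U_t=U(\xi_t)$, and let $T'$ be the first time at which $\xi_t\notin\Omega$. Every time before $T'$ is a mistake.

Steps from $\Omega$ have length $O(\eta)$, uniformly in $B$. Choose $\eta_1$ so small that, for $\eta\le\eta_1$ and $t<T'$:

- $\xi_{t+1}\in\mathcal B$, so that $U_{T'}>3h$ when $T'<\infty$;
- $U_t<h$ implies $U_{t+1}\le2h$;
- $U_t\ge h$ implies, by Taylor's theorem,
$$U_{t+1}\le U_t-c\eta+\eta\zeta_t.\tag{5}$$

Here $\eta\zeta_t$ is the inner product of $\nabla U(\xi_t)$ with the centered update. Thus $\zeta_t$ is an average of $B$ conditionally independent centered variables, each bounded in absolute value by a constant $R$.

Take $\lambda=2cB/(\eta R^2)$. Hoeffding's lemma gives
$$\mathbb E[e^{\lambda\eta\zeta_t}\mid\text{past}]\le e^{\lambda^2\eta^2R^2/(2B)}=e^{\lambda c\eta}.$$
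For $t<T'$, it follows that $\mathbb E[e^{\lambda U_{t+1}}\mid\text{past}]\le e^{\lambda U_t}+e^{2\lambda h}$. Therefore
$$e^{3\lambda h}\Pr(T'\le t)\le\mathbb E\,e^{\lambda U_{t\wedge T'}}\le(t+1)e^{2\lambda h}.$$
This proves part 1, with $c_1=2ch/R^2$.

For expected updates, $\zeta_t=0$, so $U_t\le2h$ forever. This proves part 2.

For varying steps, (5) holds with $\eta^{(t)}$ in place of $\eta$. Consider the martingale $X_t=\sum_{s<t\wedge T'}\eta^{(s)}\zeta_s$. If $T'<\infty$, let $s<T'$ be the last time with $U_s<h$. Then
$$X_{T'}-X_{s+1}\ge U_{T'}-U_{s+1}>h.$$
Doob's inequality now gives
$$\Pr(T'<\infty)\le\Pr\Bigl(\sup_t|X_t|>h/2\Bigr)\le\frac{4R^2}{Bh^2}\sum_t(\eta^{(t)})^2.$$
This proves part 3. ∎

### B.8 Proposition 1

*Part 1.* Suppose the greedy action is $(2,2)$. Equation (3) gives $m=11/3$, so $A_r=\{(2,2),(1,2),(2,1)\}$. An additive function fits these three values exactly, and hence so does every minimizer. Monotonicity then forces $Q_1(1)>Q_1(2)$ and $Q_2(1)>Q_2(2)$. The next greedy action is $(1,1)$.

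Suppose the greedy action is $(1,1)$. Then $m=-9/4$ and $A_r=\mathcal A$. The best additive fit has squared error $31^2/4$.

- A monotonic fit with greedy action $(2,1)$ has $Q_{tot}(1,1)\ge Q_{tot}(1,2)$, so its error is at least $25^2/2$.
- A monotonic fit with greedy action $(1,2)$ has $Q_{tot}(1,1)\ge Q_{tot}(2,1)$, so its error is at least $26^2/2$.

Both exceed $31^2/4$. The next greedy action is therefore $(1,1)$ or $(2,2)$.

*Part 2.* Put $p=Q_1(1)-Q_1(2)$ and $q=Q_2(1)-Q_2(2)$. Every step applies one of finitely many affine maps to the parameters. Each map is invertible because $\eta\nu<1$. There are countably many finite compositions. So, outside a null set of initializations, $p_t+q_t\ne0$ at every time on every trajectory.

Suppose $N<\infty$. By Lemma 1, the weights are eventually the indicator of $\{(1,2),(2,1)\}$. Updates on these two actions preserve $p+q$. By part 2 of Lemma 3, almost surely on this event,
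$$p_t-q_t=Q^t_{tot}(1,2)-Q^t_{tot}(2,1)\to0.$$
Thus $p_t$ and $q_t$ have the same nonzero limit. The greedy action is eventually $(1,1)$ or $(2,2)$, which contradicts $N<\infty$. ∎
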